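# The Number of Sum Comparisons Needed for Optimal Clustering in Stable Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bianchi and Penna introduced a clustering model in which an algorithm never sees a distance, but may compare two *sums* of distances. They use sums to evaluate the $k$-medoids objective. We ask whether sums also reduce the *number* of queries. We show that an optimal clustering of a $\gamma$-stable instance, for $\gamma$ above an absolute constant, can be found with $\tilde O(n+n\sqrt k/\gamma)+(k\log n)^{O(1)}$ comparisons. The same number gives an $O(\gamma)$-approximation in *every* metric space, whereas constant-factor algorithms that query single distances need $\Omega(nk)$ queries. We also prove a lower bound of $\tilde\Omega(n+n\sqrt k/\gamma)$ for both tasks and all even $k\ge4$, even for arbitrary linear threshold queries. The two bounds match up to logarithmic factors once $n$ exceeds a fixed power of $k$.

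**Keywords:** clustering; stable instances; ordinal queries; medoids; boosting; linear decision trees

## 1. Introduction

In $k$-medoids clustering, $n$ points of a metric space must be split into $k$ clusters, each with a center, so as to minimize the total distance to the centers. The problem is NP-hard. It becomes tractable on *stable* instances, whose optimal clustering survives bounded changes of the distances [2,3].

Bianchi and Penna [1] study stable instances whose distances can only be compared. Since comparisons of single distances do not determine a medoid, their oracle compares the total lengths of two *sets* of edges. Such a query has two opposing features:

- It may involve *many distances* at once.
- It returns *one bit*, in which the distance that matters can be masked by all the others.

Algorithms that inspect single distances must, in effect, try each point against $\Omega(k)$ clusters [4]. This suggests the following questions:

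*Can comparisons of sums place a point without trying the clusters one by one?*

*How many comparisons are needed, and how much does stability help?*

### 1.1. Our Contribution

We show that the answer is about $1+\sqrt k/\gamma$ comparisons per point.

#### 1.1.1. The Model

We use the exact (high-cost) oracle of [1] and count all calls to it. An algorithm must return the clusters and one center in each. It is *exact* if the partition is optimal. It is a *$\gamma$-approximation* if its cost, with the returned centers, is at most $\gamma$ times the optimum.

#### 1.1.2. Algorithms and Bounds for k-Medoids

**Theorem 1** (upper bound). *For every $\gamma\ge10^5$, there are randomized algorithms that use*

$$O\Big(n\log^4n+\frac{n\sqrt k}{\gamma}\log^6n\Big)+(k\log n)^{O(1)}$$

*comparisons and, with probability at least $1-1/n$, return*

1. *the optimal clustering of any $\gamma$-perturbation-stable instance;*
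2. *an $O(\gamma)$-approximation for any metric space.*

**Theorem 2** (lower bound). *There is a constant $C$ such that the following holds for all $\gamma\ge1$ and all even $k$ with $4\le k\le n/(C\log n)$. Suppose an algorithm is, with probability at least $2/3$, exact or $\gamma$-approximate on each $\gamma$-perturbation-stable instance. Then it makes*

$$\Omega\Big(n\log k+\frac{n\sqrt k}{\gamma\log^3n}\Big)$$

*queries in the worst case, even if it may query the sign of any affine function of the distances.*

An exact query can simulate a noisy one, so Theorem 2 also bounds the total of high-cost and low-cost operations in [1].

**Table 1.** Total number of queries, ignoring logarithmic factors.

| Source | Queries | Guarantee | Number |
|---|---|---|---|
| [1], dynamic programming | sums | exact if stable | $k^2n^4$ |
| [1], coupon collector | single distances, same-cluster | exact if stable with small radii and balanced clusters | $nk$ |
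| [5,6] | single distances, a few values | $O(1)$-approximation | $nk$ |
| [4] | distance values | $O(1)$-approximation | $nk$ (optimal) |
| Theorem 1 | sums | exact if stable; $O(\gamma)$-approximation always | $n+n\sqrt k/\gamma+k^{O(1)}$ |

#### 1.1.3. Techniques and Relation to Prior Work

The closest results are the $\tilde O(nk)$-query algorithms of [5–7], which compare single distances and, unlike ours, tolerate noise. Queries on large sets are known to speed up the learning of a hidden partition [8]. There, however, the answers depend only on the partition.

The upper bound rests on a dichotomy. Take two nearby points $u,u'$ and consider $d(u,\cdot)-d(u',\cdot)$. If this function is correlated with the clusters, it is a useful query. If no such function is, then by the *symmetry* of $d$, suitable averages of distances vary little within each cluster. A random signed sum of these averages, in the style of [9], is then a useful query. The two cases balance at $\sqrt k/\gamma$ queries per point. We combine useful queries with the potential function of RankBoost [10], and apply the result inside the successive sampling of Mettu and Plaxton [4].

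The lower bound hides the clusters in a noisy Gram matrix. Adaptive *linear* measurements are known to be slow at locating a spike in Gaussian noise [11]. Our queries are *quadratic* in the hidden vectors, and we treat them by a volume-preserving change of variables. The analysis uses auxiliary noisy observations, as in stochastic localization [12].

## 2. Model and Preliminary Definitions

An instance is a metric space $(X,d)$ with $|X|=n$, and an integer $k\ge2$. We write $C_1,\dots,C_k$ for optimal clusters, $c_1,\dots,c_k$ for their medoids, and $OPT=\sum_iCost(C_i)$, where $Cost(C_i)=\sum_{x\in C_i}d(x,c_i)$. We assume that $n$ is large. *With high probability* (w.h.p.) means with probability at least $1-n^{-10}$, which suffices for all union bounds below.

### 2.1. Stable Instances

**Definition 1.** *A $\gamma$-perturbation of $d$ is a metric $d'$ with $d/\gamma\le d'\le d$. The instance is $\gamma$-perturbation-stable ($\gamma$-stable) if all its $\gamma$-perturbations have the same unique optimal partition.*

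**Lemma 1** (center proximity [2,3]). *In a $\gamma$-stable instance with $\gamma\ge2$, we have $d(x,c_j)>\gamma\, d(x,c_i)$ for all $x\in C_i$ and $j\ne i$.*

Let $D=d(c_i,c_j)$. By the triangle inequality, every point of $C_i\cup C_j$ is at distance less than $D/(\gamma-1)$ from its own medoid. Hence, for $\gamma\ge13$, $x\in C_i$ and $y\in C_j$,

$$D/2\le d(x,y)\le2D\qquad\text{and}\qquad d(x,y)>\tfrac\gamma3\operatorname{diam}(C_i).\tag{1}$$

### 2.2. Comparisons

For $E_1,E_2\subseteq X\times X$, the oracle tells whether $\sum_{e\in E_1}d(e)>\sum_{e\in E_2}d(e)$. As pairs are ordered, it can test the sign of any combination of distances with coefficients in $\{0,\pm1,\pm2\}$.

A *signed sum* is a combination of distances of distinct unordered pairs with coefficients $\pm1$. Any two signed sums can be compared. A *feature* is a function $f(u)=\sum_z\pm d(u,z)$, where $z$ ranges over distinct points called *probes*. Thus $f(u)$ and $f(v)$ can be compared.

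### 2.3. Three Known Tools

**Lemma 2** (single swaps [13]). *In metric $k$-median with client demands, let $T$ be a set of $k$ facilities, $F(T)$ its cost, and $F^*$ the optimum. There are $k$ single swaps whose changes in cost add up to at most $5F^*-F(T)$.*

**Lemma 3** (estimation and information [14]). *Let $Z=Y+N$, where $N$ is a standard Gaussian vector independent of the square-integrable vector $Y$. Then $\mathbb E\|Y-\mathbb E[Y\mid Z]\|^2\le2I(Y;Z)$, with information measured in nats.*

**Lemma 4** (matrix supermartingale [15, Lemma 2.1]). *Let $B_u$ be symmetric $n\times n$ matrices determined by the past, and let $\xi_u$ be standard normal given the past. Then $\operatorname{tr}\exp\sum_{u\le v}(\xi_uB_u-B_u^2/2)$ is a positive supermartingale in $v$, starting at $n$.*

## 3. Nearest Centers with Few Comparisons

Fix a set $S\subseteq X$ of $\kappa$ candidate centers and a parameter $\alpha\ge10^4$. Put

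$$\theta=\min\{1,\alpha/\sqrt\kappa\},\qquad L=\lceil\log_{5/3}n\rceil,\qquad\eta=1/(10L).$$

In this section, *poly* stands for $(\kappa\log n)^{O(1)}$. We first give every point a crude center, and then improve it in $L$ stages.

### 3.1. Warm-Up: A Crude Center

**Lemma 5.** *After poly preprocessing comparisons, $O(\log^3n)$ comparisons suffice to find, w.h.p., for a given $x\notin S$, a point $s\in S$ with $d(x,s)\le\kappa\, d(x,S)$.*

**Proof.** Take $O(\log n)$ features with probe set $S$ and independent random signs. Let $D(x,s)$ be the maximum of $|f(x)-f(s)|$ over these features. The sign of the probe $s$ has coefficient $d(x,s)$ in $f(x)-f(s)$, so $|f(x)-f(s)|\ge d(x,s)$ with probability at least $1/2$. Thus, w.h.p., $d\le D\le\kappa d$, and it suffices to minimize $D(x,\cdot)$.

Sort $S$ by each feature in advance, and start with all of $S$ as candidates. Pick a random candidate $s$ and find the feature attaining $D(x,s)$. This is possible because each $f(x)-f(s)$ is a signed sum. For each $f$, the points $s'$ with $|f(x)-f(s')|<D(x,s)$ form an interval, which binary search finds. Keep the candidates lying in all these intervals, and repeat until none is left. The last candidate picked is a minimizer.

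A round costs $O(\log^2n)$ and halves the candidates with probability at least $1/2$. Hence $O(\log n)$ rounds suffice. □

### 3.2. One Useful Feature

Fix distinct $s,s'\in S$ and let $R=d(s,s')$. The *label* of a point is its nearest point in $S$, with ties broken in a fixed way. Labels $i,j$ are *far* if $2d(i,j)>R$. A point $x$ is *eligible* if

$$d(x,S)\le R/\alpha\qquad\text{and}\qquad d(x,s)\le2R.$$

Let $\pi$ be a symmetric distribution on pairs $(x,y)$ with far labels. Conditioning on the labels being $(i,j)$, define

$$\zeta_{ij}(f)=\mathbb E[f(x)-f(y)\mid i,j],$$

$$K_{ij}(f)=\max_t\big|\Pr[f(x)>t\mid i,j]-\Pr[f(y)>t\mid i,j]\big|.$$

The *advantage* of $f$ is $adv(f)=\mathbb E_{ij}K_{ij}(f)^2$. If all the values of $f$ involved lie in an interval of length $w$, then integrating over $t$ gives

$$|\zeta_{ij}(f)|\le w\,K_{ij}(f).\tag{2}$$

Let $p_l$ be the probability that $x$ has label $l$. Call $l$ *heavy* if $p_l\ge10^{-4}/\kappa$.

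**Random Feature:**

1. For each heavy $l$, draw a uniform sign $\sigma_l$ and $\kappa$ independent pairs $(x,y)$ from $\pi$, conditioned on $x$ having label $l$.
2. Let $\hat B(u,l)$ be the average of $d(u,x)-d(u,y)$ over these pairs, and set $\hat f(u)=\sum_l\sigma_l\hat B(u,l)$.
3. Return $\kappa\hat f$ if all the drawn points are distinct. Otherwise return $0$.

**Lemma 6** (dichotomy). *Suppose $\pi$ is supported on eligible points, each of marginal probability at most $\delta=10^{-10}\kappa^{-5}$. Then at least one of the following holds:*

1. *For some $u,u'$ in the support, $d(u,\cdot)-d(u',\cdot)$ has advantage at least $\theta$.*
2. *The Random Feature has expected advantage $\Omega(\theta/\log n)$.*

**Proof.** Scale so that $R=1$, and put $r=1/\alpha$. All points and labels involved are within distance $3$ of $s$, hence within $6$ of each other. Assume that the first alternative fails, and define

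$$B(u,l)=\mathbb E[d(u,x)-d(u,y)\mid x\text{ has label }l].$$

*The variation within a label is small.* Let $u,u'$ in the support have the same label. The function $f=d(u,\cdot)-d(u',\cdot)$ takes values in $[-2r,2r]$. By Jensen's inequality and (2),

$$\sum_lp_l\big(B(u,l)-B(u',l)\big)^2\le\mathbb E_{ij}\,\zeta_{ij}(f)^2\le16r^2\theta .$$

So the unweighted sum over heavy labels is $O(\kappa r^2\theta)$.

Now $\hat f(u)-\hat f(u')$ equals $\sum_l\sigma_l(B(u,l)-B(u',l))$ plus a sampling error. Given the signs, this error is a sum of at most $\kappa^2$ independent centered terms, each bounded by $8r/\kappa$. Apply Hoeffding's inequality to both parts, and use $\kappa\theta\ge1$. With probability at least $1-10^{-5}$, the values of $\hat f$ on each label class lie in an interval of length

$$w=O\big(r\sqrt{\kappa\theta\log n}\big)=O\big(\sqrt{\log n/\theta}\big).\tag{3}$$

*The difference between far labels is not small.* Let $(Y_t)$ be the stationary reversible Markov chain whose consecutive states are distributed as the label pairs of $\pi$. Put

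$$\Delta_t=\mathbb E\,d(Y_0,Y_{t+1})-\mathbb E\,d(Y_0,Y_t).$$

Then $\Delta_0>1/2$ and $\sum_{t<24}\Delta_t\le6$. So some $t<24$ has $\Delta_t\le1/4$, and some earlier $t$ has $\Delta_t-\Delta_{t+1}\ge1/96$.

Let $b(i,l)=d(i,l)-\mathbb E[d(i,Y_1)\mid Y_0=l]$. By reversibility, $\mathbb E\,b(Y_t,Y_0)=-\Delta_t$ for every $t$. Therefore, for the earlier $t$ just found,

$$\mathbb E\big[b(Y_{t+1},Y_0)-b(Y_t,Y_0)\big]\ge1/96 .$$

The integrand is at most $12$, and $Y_0$ fails to be heavy with probability at most $10^{-4}$. Also, $|B(u,l)-b(i,l)|\le4r$ when $u$ has label $i$. Hence

$$\mathbb E_{ij}\max_{l\text{ heavy}}|\zeta_{ij}(B(\cdot,l))|\ge\tfrac1{96}-12\cdot10^{-4}-8r>\tfrac1{200}.$$

Fix a maximizing $l$ for each $(i,j)$. The variable $\zeta_{ij}(\hat B(\cdot,l))$ has mean $\zeta_{ij}(B(\cdot,l))$ and is bounded by $12$. So its absolute value is at least $1/400$ with probability at least $1/4800$, over $(i,j)$ and the draws. In that case, at least one choice of $\sigma_l$ gives $|\zeta_{ij}(\hat f)|\ge1/400$.

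*Conclusion.* Two drawn points coincide with probability at most $2\kappa^4\cdot10^4\kappa\delta<10^{-5}$. Hence, with probability at least $1/9600-2\cdot10^{-5}$, the probes are distinct, (3) holds, and $|\zeta_{ij}(\hat f)|\ge1/400$. If the intervals of $i$ and $j$ are disjoint, then $K_{ij}(\hat f)=1$. Otherwise (2) gives $K_{ij}(\hat f)\ge1/(800w)$. Squaring proves the second alternative. □

### 3.3. Combining Features

**Lemma 7** (one improvement). *For any $Q\subseteq X$, using $O(|Q|\theta^{-1}\log^3n)+\mathrm{poly}$ comparisons, we can compute $g:Q\to S$ such that, w.h.p., all but $\eta|Q|$ of the eligible points of $Q$ satisfy*

$$d(x,g(x))\le(1/2+1/\alpha)R.\tag{4}$$

**Proof.** *Training.* Suppose we have a set of points with known labels. For far labels $i,j$, we maintain functions $F_{ij}=-F_{ji}$, initially zero. A pair $(x,y)$ with labels $(i,j)$ has weight $\exp(F_{ij}(y)-F_{ij}(x))$. Let $\Psi$ be the total weight, initially at most $n^2$. The normalized weights form a symmetric distribution $\pi$.

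We perform up to $T=O(\theta^{-1}\log^2n)$ rounds, and stop with *success* as soon as $\Psi<1$. A round has three steps:

1. While some point has marginal probability above $\delta$, delete it.
2. Among all two-probe features with probes in the set, and one Random Feature, choose the $f$ of largest advantage.
3. For each far pair, add $\pm\frac12K_{ij}(f)\,\mathbf 1[f>t_{ij}]$ to $F_{ij}$. Here $t_{ij}=t_{ji}$ is a value of $f$ attaining $K_{ij}(f)$, and the sign is that of the difference defining $K_{ij}(f)$.

These steps only require sorting the set by each feature considered.

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, Step 3 multiplies $\Psi$ by at most $1-adv(f)/4$. Each deletion multiplies $\Psi$ by at most $1-\delta$, so there are $O(\delta^{-1}\log n)$ deletions in all. If all the points are eligible, Lemma 6 shows that each round shrinks $\Psi$ by an expected factor $1-\Omega(\theta/\log n)$. By Markov's inequality, training then succeeds w.h.p.

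*Decoding.* On success, every weight is below $1$. So there are numbers $b_{ij}=-b_{ji}$ such that $F_{ij}(x)>b_{ij}$ for every surviving $x$ of label $i$ and every surviving label $j$ far from $i$.

For an arbitrary point $x$, say that $i$ *beats* $j$ if $F_{ij}(x)>b_{ij}$. Let $g(x)$ be the first surviving label that beats all surviving labels far from it, or $s$ if there is none.

If $x$ is a surviving training point, its own label qualifies, and no label far from it does. Hence (4) holds when $x$ is also eligible. To evaluate $g(x)$, we locate $f(x)$ among the thresholds $t_{ij}$ of each round by binary search. This takes $O(T\log n)$ comparisons.

*Choosing the training set.* Sample $N=\mathrm{poly}$ points of $Q$ without replacement. (If $|Q|\le N$, just return all labels.) Compute their labels and sort them by distance to $S$. Among the sampled points with $d(x,s)\le2R$, the eligible ones form a prefix. Train on every prefix and keep the longest on which training succeeds. W.h.p. it contains all eligible sampled points, so at most $O(\delta^{-1}\log n)$ of these violate (4).

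A decoder is determined by:

- the surviving labels;
- at most $T$ features, each with at most $2\kappa^2$ probes;
- at most $T\kappa^2$ points giving the thresholds;
- at most $\kappa^2$ linear threshold functions on $\{0,1\}^T$, each one of $2^{O(T^2)}$ possibilities.

There are thus at most $2^h$ decoders, where $h=\mathrm{poly}$ does not depend on $N$. Take $N$ to be a large multiple of $\eta^{-2}(h+\delta^{-1}\log n)$. By Hoeffding's inequality and a union bound, w.h.p. every decoder has error frequencies on the sample and on $Q$ that differ by at most $\eta/2$. Ours has frequency at most $\eta/2$ on the sample. □

### 3.4. Assigning the Points

**Lemma 8** (assignment). *For any $U\subseteq X$, using $O\big(|U|(1+\sqrt\kappa/\alpha)\log^4n\big)+\mathrm{poly}$ comparisons, we can compute $s:U\to S$ such that, w.h.p.:*

1. *All but $|U|/10$ points satisfy $d(x,s(x))\le(\alpha+1)\,d(x,S)$.*
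2. *If the instance is $\gamma$-stable, $\alpha+1\le\gamma/3$, and $S$ meets every optimal cluster, then every $x$ lies in the same optimal cluster as $s(x)$.*

**Proof.** Assign the points of $S$ to themselves, and the others by Lemma 5. Then perform $L$ stages.

In a stage, a point $x$ with current center $s$ finds, by binary search, an $s'\in S$ for which $R=d(s,s')$ is closest to $d(x,s)$. Since the label of $x$ is a candidate for $s'$,

$$|R-d(x,s)|\le d(x,S).\tag{5}$$

Group the points by $(s,s')$. If $s'=s$, then $s$ is already a nearest center, by (5). In every other group, apply Lemma 7, set aside the half (rounded up) with smallest $d(x,g(x))$, and repeat on the rest. Each point keeps the closest center it has seen. There are at most $\kappa^2$ groups per stage, and the sizes in the repetitions decrease geometrically. This gives the stated count.

Call $x$ *unsettled* if $d(x,s)>(\alpha+1)d(x,S)$. By (5), an unsettled point is eligible and has $R\le(1+1/\alpha)d(x,s)$. For such a point, (4) implies $d(x,g(x))\le0.6\,d(x,s)$. After $L$ such improvements, no point can be unsettled. The first application of Lemma 7 in each group fails on at most $\eta|U|$ points per stage, and $L\eta=1/10$. This proves the first claim.

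For the second claim, (1) shows that any $x$ outside the cluster $C$ of its center $s$ is unsettled. Consider a point $y$ in the same group as such an $x$. If $y\notin C$, it is unsettled too. If $y\in C$, then by (1) and (5),

$$d(y,S)\le\operatorname{diam}(C)<\frac{d(x,s)}{\alpha+1}\le\frac R\alpha ,$$

and (5) gives $d(y,s)\le2R$. So the *whole group* is eligible.

In every repetition, at least half of the remaining points then satisfy (4), and therefore all points set aside do. Thus $x$ improves in every stage until its center lies in its own cluster. By (1), the center then stays there. □

## 4. Clustering in Stable Instances

### 4.1. Two Consequences of Stability

Define

$$W=\min_{j\ne l}|C_j|\,d(c_j,c_l),\qquad gain(a)=\sum_{x\in C_i}\max\{0,\,d(x,c_i)-d(x,a)\}\quad\text{for }a\in C_i.$$

Roughly, $W$ is the price of closing a center, and $gain(a)$ is the saving from opening one.

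**Lemma 9.** *In a $\gamma$-stable instance with $\gamma\ge2$, every point has $gain(a)\le W/\gamma$.*

**Proof.** Let $j,l$ attain $W$. Shrink the edge $c_jc_l$ by the factor $\gamma$ and take the shortest-path metric, as in [3]. This is a $\gamma$-perturbation. Since every point is closest to its own medoid, distances within clusters do not change. So the optimum is still $OPT$.

We may assume $a$ is not one of the $c_i$. Replace the center $c_j$ by $a$. Sending $C_j$ to $c_l$ adds at most $W/\gamma$, and opening $a$ saves at least $gain(a)$. The result cannot cost less than $OPT$. □

**Lemma 10.** *In a $\gamma$-stable instance with $\gamma\ge128$, every cluster has $Cost(C_i)=O(W\log^2n/\gamma)$.*

**Proof.** Assume the cost is positive. Points within $Cost(C_i)/(2n)$ of $c_i$ account for at most half of it. So some ring $F=\{x\in C_i:r\le d(x,c_i)<2r\}$ has $|F|r=\Omega(Cost(C_i)/\log n)$.

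If some ball of radius $r/8$ contains $|F|/16$ points of $F$, then any of these points has gain $\Omega(|F|r)$, and Lemma 9 finishes the proof. Assume that no such ball exists.

Put $h=r/(8\log_2n)$ and apply ball growing [16] to $F$. Pick a remaining point and grow its ball in steps of $h$, until a step fails to double the number of remaining points inside. Keep the inner ball, discard the shell, and repeat. The kept pieces have radius at most $r/8$, are more than $h$ apart, and cover half of $F$. Each has fewer than $|F|/16$ points. They can therefore be grouped into sets $A,B$ with $|A|,|B|\ge|F|/8$ and $d(A,B)>h$.

Choose $a\in A$ and $b\in B$. Add edges of length $r/16$ from $a$ to the rest of $A$, and from $b$ to the rest of $B$. The shortest-path metric $d_1$ is a $64$-perturbation of $d$. So it is $(\gamma/64)$-stable with the same clusters, and by (1) its value of $W$ is at most $2W$.

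Let $z$ be the $d_1$-medoid of $C_i$. By symmetry, assume $d(z,A)\ge h/2$. At least $|F|/16$ points $x\in A$ have $d(z,x)>r/8$. A path from $z$ to such an $x$ has length at least:

- $r/8$, if it uses no new edge or at least two;
- $r/16+d(z,A)$, if its only new edge lies in $A$;
- $r/16+d(B,x)$, if its only new edge lies in $B$.

Thus $d_1(z,x)\ge r/16+h/2\ge d_1(a,x)+h/2$. Lemma 9, applied to $d_1$, gives $|F|h/32\le128W/\gamma$. □

### 4.2. The Algorithm

Set $\alpha=\gamma/3-1$ and $N_0=\lceil Ck\log^3n\rceil$ for a large constant $C$.

**Sample-and-Merge:**

- **Phase 1 (Sample).** Start with $U=X$ and $S=\emptyset$. While $|U|>N_0$, draw $N_0$ distinct random points of $U$ and add them to $S$. Assign $U$ to this sample by Lemma 8, and remove the $\lceil|U|/2\rceil$ points with smallest $d(x,s(x))$. At the end, add the rest of $U$ to $S$.
- **Phase 2 (Assign).** Assign $X$ to $S$ by Lemma 8. The points assigned to $s$ form a *group* with representative $s$.
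- **Phase 3 (Merge).** While there are more than $k$ groups, consider the pairs of groups whose representatives are mutually nearest among all representatives. Merge the pair of smallest score, keeping either representative.

The *score* of groups $A,B$ with representatives $a,b$ is the signed sum

$$\sum_{(x,y)}\big(d(x,y)-d(x,a)-d(y,b)\big),$$

taken over an arbitrary matching between $A$ and $B$ of size $\min\{|A|,|B|\}$.

We have $|S|=O(k\log^4n)$, the sizes of $U$ decrease geometrically, and Phase 3 uses $|S|^{O(1)}$ comparisons. Lemma 8 therefore gives the count in Theorem 1.

### 4.3. Putting Things Together (Proof of Theorem 1)

**Analysis of one sampling round.** Let $\rho_1\ge\dots\ge\rho_n$ be the distances of the points to their optimal medoids. Consider a round with $|U|=m$, and put $\rho=\rho_{\lceil m/10\rceil}\le10\,OPT/m$. Call a point of $U$ *close* if it is within $\rho$ of its medoid.

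Fewer than $m/10$ points are not close. Clusters with fewer than $m/(10k)$ close points contain at most $m/10$ close points in total. W.h.p., the sample contains a close point of every other cluster. So $0.8m$ points are within $2\rho$ of the sample. By Lemma 8(1), every removed point satisfies

$$d(x,s(x))\le\gamma\rho.\tag{6}$$

**Exact solutions.** We claim that, throughout Phase 1, every optimal cluster meets $S$ or is contained in $U$. Suppose $C_j\subseteq U$ misses the current sample. W.h.p., $|C_j|=O(m\log n/N_0)$. By (1), each $x\in C_j$ then has

$$d(x,s(x))\ge\frac W{2|C_j|}=\Omega\Big(\frac{CkW\log^2n}m\Big).$$

On the other hand, Lemma 10 gives $\gamma\rho=O(kW\log^2n/m)$. For large $C$, (6) shows that no point of $C_j$ is removed, which proves the claim. So $S$ finally meets every cluster. By Lemma 8(2), each group of Phase 2 lies inside one cluster.

Suppose this is still true in Phase 3 and more than $k$ groups remain. Some cluster then contains two groups, and by (1) its two closest representatives $a,b$ are mutually nearest. Using the triangle inequality through the medoid, their score is at most $gain(a)+gain(b)\le2W/\gamma$.

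If instead mutually nearest representatives lie in different clusters $C_j,C_l$, then by (1) their groups are the whole of $C_j$ and $C_l$. Each term of their score is at least $(1-\frac6{\gamma-1})d(c_j,c_l)$, so the score is at least $W/2$. Such a pair is never merged, and Phase 3 ends with the optimal clustering.

**Approximate solutions.** In an arbitrary metric, run only Phase 1. Keep the assignment each point had when it was removed, and assign the last points to themselves. Since $m$ halves in each round, the sum of $m\rho_{\lceil m/10\rceil}$ over the rounds is $O(OPT)$. By (6), $\sum_xd(x,s(x))=O(\gamma)\,OPT$.

Let $A_s$ be the set of points assigned to $s$. For $T\subseteq S$ of size $k$, put

$$F(T)=\sum_{s\in S}\min_{c\in T}\sum_{x\in A_s}d(x,c).$$

This is a metric $k$-median instance with facilities $S$, clients $A_s$ of demand $|A_s|$, and average distances. After sorting $S$ for each client, we can compare any two values of $F$ with one query.

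Replace each optimal medoid by its nearest point in $S$, and send $A_s$ to the replacement of the medoid nearest to $s$. This shows $F^*\le3\sum_xd(x,s(x))+2\,OPT=O(\gamma)\,OPT$.

Start from $k$ points chosen by farthest-first traversal of $S$. Their covering radius is at most $OPT$, since two of any $k+1$ points share a cluster. So initially $F\le O(\gamma)\,OPT+n\,OPT$. By Lemma 2, the best swap multiplies a positive value of $F-5F^*$ by at most $1-1/k$. After $O(k\log n)$ best improving swaps, $F=O(\gamma)\,OPT$. This uses $(k\log n)^{O(1)}$ comparisons. Finally, move each center into its own cluster, which cannot increase the cost. □

## 5. A Matching Lower Bound

All matrix norms and inner products in this section are Frobenius, and $[A]_x$ denotes row $x$ of $A$.

### 5.1. The Hard Instances

Let $k=2m$ and $\ell=\lceil4\log_2n\rceil$. For sufficiently large constants $C_1,C_2$, put

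$$\sigma=C_1\ell\sqrt m,\qquad\nu=C_2\sigma\sqrt\ell,\qquad M^2=40\gamma\nu,\qquad b=\frac m{3000M^2}=\Theta\Big(\frac{\sqrt k}{\gamma\,\ell^{3/2}}\Big).$$

Give each point an independent uniform label $J_x\in\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. Let $\Phi=MJ+G$, where $J$ has rows $J_x$ and $G$ is a standard Gaussian $n\times m$ matrix. Let $\Xi$ be a standard Gaussian in the space of symmetric $n\times n$ matrices with zero diagonal. For $x\ne y$, set

$$d(x,y)=M^2+3\nu-(\Phi\Phi^{\mathsf T}+\sigma\Xi)_{xy}.$$

**Lemma 11.** *Suppose $M^2\le m$, or else set $G=\Xi=0$. With probability $1-o(1)$, $d$ is a $\gamma$-stable metric whose optimal clusters are the label classes. Moreover, every $\gamma$-approximation then gives at least $0.9n$ points a center with their own label.*

**Proof.** By standard tail bounds, with probability $1-o(1)$ all class sizes lie in $[n/(2k),2n/k]$, and

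$$d(x,y)-M^2(1-\langle J_x,J_y\rangle)\in[2\nu,4\nu]\qquad\text{for all }x\ne y.$$

Then $d$ is the sum of a pseudometric and a metric.

In any $\gamma$-perturbation, distances are at most $4\nu$ within classes and at least $40\nu$ between classes. If a set of $k$ centers misses $u\ge1$ classes, move its $u$ surplus centers to them. This costs at most $8\nu un/k$ and saves at least $18\nu un/k$. So the classes form the unique optimum.

Finally, $OPT\le4\nu n$, while a wrongly assigned point pays at least $40\gamma\nu$. □

Suppose the algorithm makes $q$ queries. Fixing its random bits gives a decision tree of depth $q$ that assigns $0.9n$ points correctly with probability at least $0.65$. We run this tree on all inputs, metric or not, and pad every branch to depth $q$.

First take $G=\Xi=0$. Since $k\le n/20$, a fixed output succeeds with probability at most $2^nk^{-0.85n}\le k^{-0.35n}$. There are at most $2^q$ outputs, so

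$$q=\Omega(n\log k).\tag{7}$$

This proves Theorem 2 if $b\le\ell+1$. From now on, we use the noisy instance and assume $b>\ell+1$ and $q\le nb$. In particular, $M^2\le m$, $m\ge10$ and $q<\binom n2$.

Orthonormalize the queries along each branch, choosing a new direction whenever a query is dependent. This gives orthonormal symmetric matrices $a_1,\dots,a_q$ with zero diagonal. Writing $\tau_u$ for the $u$-th answer, $a_u$ is determined by $\tau_{<u}$. The answer $\tau_u$ is determined by the numbers $\langle a_v,\Phi\Phi^{\mathsf T}+\sigma\Xi\rangle$ with $v\le u$.

### 5.2. The Effort Spent on a Point

For the analysis only, take independent standard Gaussian $n\times m$ matrices $N_u$, and define

$$Z_u=\frac{a_u\Phi}{\sqrt m}+N_u,\qquad\hat\Phi_u=\mathbb E[\Phi\mid\tau_{<u},Z_{\le u}],\qquad R_u=\frac{a_u(\Phi-\hat\Phi_u)}{\sqrt m}.$$

We regard $\hat\Phi_u$ as a fixed function of $(\tau_{<u},Z_{\le u})$, also when we later change the distribution.

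**Lemma 12.** $\sum_u\mathbb E\|R_u\|^2=O(q+n\log k)$.

**Proof.** By Lemma 3 and the chain rule, the sum is at most

$$2I(\Phi;\tau,Z)\le2\big(q\ln2+n\ln k+I(G;Z\mid\tau,J)\big).$$

Given $\tau$, we have $Z=A\Phi+N$ for a linear map $A$ with $\operatorname{tr}A^{\mathsf T}A=q$. Moreover, $N$ is independent of $(G,J,\tau)$. Hence

$$I(G;Z\mid\tau,J)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(AG,\mathrm{Id})\,\big\|\,\mathcal N(0,\mathrm{Id}+AA^{\mathsf T})\big)\le\tfrac12\big(q+\mathbb E\langle G,H_\tau G\rangle\big),$$

where $H_\tau=A^{\mathsf T}(\mathrm{Id}+AA^{\mathsf T})^{-1}A$.

The eigenvalues of $H_\tau$ lie in $[0,1]$ and sum to at most $q$. So for each *fixed* answer string, $\mathbb E\exp(\langle G,H_\tau G\rangle/4)\le e^{q/2}$. Summing over the $2^q$ strings and applying Jensen's inequality gives $\mathbb E\langle G,H_\tau G\rangle\le5q$ for the actual string. □

We work in the Euclidean space of tuples $(\Phi,N_1,\dots,N_q)$. An $n\times m$ matrix is identified with the tuple having it as first component and zeros elsewhere. For a tuple, $[\cdot]_x$ refers to the first component. Let $e_{xi}$ denote the matrix units.

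For $0\le t\le2q$, let $P_t$ be the orthogonal projection onto the span of:

- the coefficient vectors of the entries of $Z_u$, viewed as linear forms in the tuple, for $2u-1\le t$;
- the matrices $a_u\hat\Phi_u$, for $2u\le t$.

The *history at time $t$* consists of the $Z_u$ with $2u-1\le t$ and the $\tau_u$ with $2u\le t$. It determines $P_0,\dots,P_{t+1}$.

Below, $I=(t',t]$ ranges over the dyadic intervals $(a2^j,(a+1)2^j]$. Put $P_I=P_t-P_{t'}$. These intervals have at most $\ell$ different lengths, and each $(0,t]$ is a disjoint union of at most $\ell$ of them.

For a point $x$, let $\lambda_I=\sum_i\|P_Ie_{xi}\|^2$. Define the *effort* spent on $x$ by time $t$ as

$$\mathcal E_t=\sum_{2u-1\le t}\|[a_u]_x\|^2+\sum_{I\subseteq(0,t]}\lambda_I+\sum_{2u\le t}\Big(\|[R_u]_x\|^2+\sum_{I\subseteq(0,t]}\|[P_IR_u]_x\|^2\Big).$$

Its increments $\varepsilon_t=\mathcal E_t-\mathcal E_{t-1}$ are nonnegative. Put $\varepsilon_0=0$.

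**Lemma 13** (total effort). $\sum_x\mathbb E\,\mathcal E_{2q}=O(\ell(q+n\log k))$.

**Proof.** The tuple $(e_{xi},(-a_ue_{xi}/\sqrt m)_u)$ is orthogonal to all spanning vectors of the first kind. So the projection of $e_{xi}$ onto their span has squared norm at most $\sum_u\|a_ue_{xi}\|^2/m$. Over all $x,i$, these bounds add up to $q$. The vectors of the second kind add at most $q$ dimensions, so $\sum_{x,i}\|P_{2q}e_{xi}\|^2\le2q$.

The projections $P_I$ for intervals of the same length are mutually orthogonal. Hence

$$\sum_x\mathcal E_{2q}\le q+2q\ell+(\ell+1)\sum_u\|R_u\|^2,$$

and Lemma 12 applies. □

### 5.3. Inserting a Label without Changing the Answers

Fix $x$, and write $\omega=(J_{-x},\Phi,N,\Xi)$, where $J_{-x}$ is $J$ with row $x$ set to zero. Let $p_j$ be the density of $\omega$ given $J_x=j$, so that the true density is $\frac1k\sum_jp_j$. Let $p_0$ and $\Pr_0$ refer to the same model with $J_x=0$.

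For a time $t$ and a label $j=\pm e_i$, put $e=\pm e_{xi}$ and $w=MP_te$. Let $V$ be the first component of $Me-w$. The map $T_{t,j}$ fixes $J_{-x}$ and acts by

$$(\Phi,N)\mapsto(\Phi,N)+Me-w,\qquad\Xi\mapsto\Xi-\frac1\sigma\sum_{2u\le t}\Delta_ua_u,$$

where $\Delta_u=2\langle a_u\Phi,V\rangle+\beta_u$ and $\beta_u=\langle a_u,VV^{\mathsf T}\rangle$.

**Observation 1.** *The map $T_{t,j}$ preserves the history at time $t$. It is injective and preserves volume.*

Indeed, $Me-w$ is orthogonal to the range of $P_t$, and the change in $\Xi$ cancels the change in $\langle a_u,\Phi\Phi^{\mathsf T}\rangle$. So the history is preserved, by induction on $u$. Now restrict to a region where the answers in the history are fixed. There, the map translates $(\Phi,N)$ along the kernel of the linear map $(Z_u)_{2u-1\le t}$, by an amount depending only on the value of that map. It translates $\Xi$ by an amount depending only on $(\Phi,N)$. Both shears are injective and preserve volume, and the region is mapped into itself.

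We need one more event. Let $\xi_u=\langle a_u,\Xi\rangle$. Given $\Phi$ and $\xi_{<u}$, the matrix $a_u$ is determined and $\xi_u$ is standard normal. Let $\Lambda$ be the diagonal matrix with entry $M$ at $x$ and $1$ elsewhere, and put $B_u=\Lambda a_u\Lambda/\sqrt m$. By Lemma 4 and the maximal inequality for positive supermartingales, the event

$$\mathcal G:\qquad-\sum_{u\le v}\xi_uB_u\preceq\tfrac12\sum_{u\le v}B_u^2+\ln(100n)\,\mathrm{Id}\quad\text{for all }v\le q$$

has $\Pr_0[\mathcal G]\ge0.99$.

**Lemma 14** (cheap insertion). *Let $\omega\in\mathcal G$ satisfy $\mathcal E_t(\omega)\le b$. For at least $0.9m$ indices $i$, the points $\omega^\pm=T_{t,\pm e_i}\,\omega$ satisfy:*

1. $\frac12\big(p_{e_i}(\omega^+)+p_{-e_i}(\omega^-)\big)\ge0.9\,p_0(\omega)$;
2. $\varepsilon_{t+1}(\omega)\le2\varepsilon_{t+1}(\omega^\pm)+\varepsilon_t(\omega^\pm)$, *if $t<2q$.*

**Proof.** Unless stated otherwise, sums range over $2u\le t$. Splitting $(0,t]$ into dyadic intervals gives

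$$\sum_i\|P_te_{xi}\|^2\le b\qquad\text{and}\qquad\sum_u\|[(\mathrm{Id}-P_t)R_u]_x\|^2\le(\ell+1)b.$$

Since $V$ is orthogonal to $a_u\hat\Phi_u$, we have $\langle a_u\Phi,V\rangle=\sqrt m\,M\langle(\mathrm{Id}-P_t)R_u,e\rangle$. Apply Markov's inequality three times, with factor $30$. At least $0.9m$ indices satisfy

$$\|w\|\le\frac1{10},\qquad\sum_u\langle a_u\Phi,V\rangle^2\le m\ell,\qquad\|P_{(t-1,t]}e\|^2\le\frac{30\lambda_{(t-1,t]}}m,\tag{8}$$

the last condition being omitted for $t=0$. Fix such an index.

For $2u-1\le t$, the invariance of $Z_u$ says that the $N_u$-component of $w$ is $a_uV/\sqrt m$. Therefore

$$\sum_{2u-1\le t}\|a_uV\|^2/m\le1/100.\tag{9}$$

*First claim.* With $\Gamma=(\Phi-MJ_{-x},N)$,

$$\ln\frac{p_j(T_{t,j}\omega)}{p_0(\omega)}=\langle\Gamma,w\rangle-\frac{\|w\|^2}2+\frac1\sigma\sum_u\xi_u\Delta_u-\frac1{2\sigma^2}\sum_u\Delta_u^2 .$$

Changing the sign of $j$ negates $w$ and $V$. So the average over the two signs is

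$$-\frac{\|w\|^2}2+\frac1\sigma\sum_u\xi_u\beta_u-\frac1{2\sigma^2}\sum_u\big(4\langle a_u\Phi,V\rangle^2+\beta_u^2\big).\tag{10}$$

The off-diagonal part of $VV^{\mathsf T}$ has norm at most $2M\|w\|+\|w\|^2\le\sqrt m$. By Bessel's inequality, $\sum_u\beta_u^2\le m$.

For the middle term of (10), put $Y=\Lambda^{-1}V$. Then $\|Y\|\le2$ and $\langle Y,B_uY\rangle=\beta_u/\sqrt m$. Because $a_u$ has zero diagonal, $\|[a_uV]_x\|\le\|[a_u]_x\|\,\|w\|$. With (9), this gives

$$\sum_u\|B_uY\|^2\le\frac1m\sum_u\big(\|a_uV\|^2+M^2\|[a_uV]_x\|^2\big)\le\frac1{100}+\frac{M^2b}{100m}\le1 .$$

Evaluating the inequality in $\mathcal G$ at $Y$ yields $\sum_u\xi_u\beta_u\ge-O(\ell\sqrt m)$.

For large $C_1$, the quantity (10) is therefore at least $-0.1$. The first claim follows from the inequality of arithmetic and geometric means.

*Second claim.* By Observation 1, the terms $\|[a_u]_x\|^2$ and $\lambda_I$ in $\varepsilon_t$ and $\varepsilon_{t+1}$ are the same at $\omega$ and $\omega^\pm$. Each $R_u$ with $2u\le t+1$ changes by $a_uV/\sqrt m$. The remaining terms of $\varepsilon_{t+1}$ are squared norms of two kinds of vectors.

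- The vectors $[P_IR_u]_x$ with $2u\le t$ and $I$ ending at $t+1$. By (9), their squared changes add up to at most $\lambda_I/100$ for each such $I$.
- If $t+1=2u$, the vectors involving this $R_u$. Their squared changes add up to at most $(\ell+1)\|a_uV\|^2/m$. The range of $P_{t-1}$ has no $N_u$-component, so $\|a_uV\|^2/m\le M^2\|P_{(t-1,t]}e\|^2$. By (8) and $b>\ell+1$, the total is at most $\lambda_{(t-1,t]}/100$.

Each such $\lambda_I$ is a term of $\varepsilon_{t+1}$, and $\lambda_{(t-1,t]}$ is a term of $\varepsilon_t$. The claim now follows from $\|v\|^2\le2\|v'\|^2+2\|v-v'\|^2$. □

### 5.4. Putting Things Together (Proof of Theorem 2)

Let $\mathcal A_t=\mathcal G\cap\{\mathcal E_t\le b\}$. For $\omega\in\mathcal A_t$ and $t<2q$, Lemma 14 gives

$$0.81\,\varepsilon_{t+1}(\omega)\,p_0(\omega)\le\frac1k\sum_j\big((2\varepsilon_{t+1}+\varepsilon_t)\,p_j\big)(T_{t,j}\omega).$$

Integrate over $\mathcal A_t$ using Observation 1, and sum over $t$. We get

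$$0.81\;\mathbb E_0\sum_{t<2q}\varepsilon_{t+1}\mathbf 1_{\mathcal A_t}\le3\,\mathbb E\,\mathcal E_{2q}.$$

On $\mathcal G\setminus\mathcal A_{2q}$, the sum on the left exceeds $b$. Hence

$$\Pr\nolimits_0[\mathcal A_{2q}]\ge0.99-4\,\mathbb E\,\mathcal E_{2q}/b.\tag{11}$$

Let $\hat J_x$ be the label of the center that the tree gives to $x$, or $e_1$ if $x$ is itself a center. By the success guarantee, the average of $\Pr[\hat J_x\ne J_x]$ over all $x$ is at most $0.35+0.1+k/n\le1/2$.

The guess $\hat J_x$ depends only on the answers and on $J_{-x}$, so every $T_{2q,j}$ preserves it. For $\omega\in\mathcal A_{2q}$, at least $0.9m-1\ge0.8m$ indices satisfy both Lemma 14(1) and $\hat J_x\ne\pm e_i$. Integrating as before,

$$\Pr[\hat J_x\ne J_x]\ge0.72\,\Pr\nolimits_0[\mathcal A_{2q}].$$

By (11), the average of $\mathbb E\,\mathcal E_{2q}$ over $x$ must therefore be $\Omega(b)$. Lemma 13 then gives $q+n\log k=\Omega(nb/\ell)$. Together with (7), this proves the theorem. □

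## 6. Conclusions and Open Questions

Comparisons of sums reduce the cost of clustering from about $k$ queries per point to about $1+\sqrt k/\gamma$. Arbitrary real coefficients give no further gain beyond logarithmic factors. Three questions remain open.

- **Small stability parameters.** We did not optimize the constant $10^5$. Does Theorem 1 hold for all $\gamma\ge2$?
- **Many clusters.** The additive term in Theorem 1 is a polynomial of large degree, so our bounds match only when $n$ exceeds a large power of $k$. What is the complexity below that range?
- **Cost of a query.** Our algorithms use exact comparisons, and some of the sums are long. How does the trade-off change when the cost of a query grows with its number of terms, as suggested in [1]?
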